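# Sharp Lower Bounds for Regularized ADMM-type Methods in Partially Strongly Monotone Nash Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Börgens and Kanzow proved that a sufficiently regularized ADMM solves generalized Nash equilibrium problems that have a variational KKT point, are strongly monotone in the first $N-1$ strategies, and satisfy a partial Lipschitz condition. We ask how fast these $N-1$ strategies can be approximated by any method built from the same subproblems and the players' gradients. For every prescribed sequence of lower bounds on the regularization parameters, we determine the optimal dimension-free worst-case error up to an absolute constant. Under a fixed positive lower bound, the optimal order after $k$ subproblems per player is $k^{-2/3}$, whereas the original method guarantees $k^{-1/2}$. Our lower bound covers adaptive and randomized methods. It is realized by two-player quadratic games without joint constraints, even if the first player's unregularized responses are free. In that setting, zero-sum and common-interest games admit the order $k^{-1}$.

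## 1 Introduction

Let $N\ge 2$ players share a linear constraint, and let player $\nu$ face the problem

$$\min_{x_\nu\in\mathcal X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i=b. \tag{1}$$

The strategy $x_\nu$ belongs to a real Hilbert space $\mathcal H_\nu$, the constraint is posed in a real Hilbert space $\mathcal K$, and $x_{-\nu}$ collects the rivals' strategies. We write $\mathcal H$ and $\mathcal X$ for the products of the $\mathcal H_\nu$ and the $\mathcal X_\nu$, put $\varphi(x):=\sum_\nu\varphi_\nu(x_\nu)$, and denote a pair of strategies and multiplier by $w=(x,\mu)$.

Börgens and Kanzow [4] solve this generalized Nash equilibrium problem (GNEP) by an alternating direction method of multipliers (ADMM). It cycles through the subproblems

$$\mathcal P_\nu(x,\mu,\beta,\gamma):=\arg\min_{y\in\mathcal X_\nu}\Big\{\varphi_\nu(y)+\theta_\nu(y,x_{-\nu})+\langle\mu\mid A_\nu y\rangle+\frac\beta2\|A(y,x_{-\nu})-b\|^2+\frac\gamma2\|y-x_\nu\|^2\Big\}. \tag{2}$$

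They assume strong monotonicity only in $x_{-N}$, and Lipschitz continuity of each player's gradient only in the strategies of later players. They prove that $x_{-N}$ converges strongly if the regularization parameters $\gamma$ are large enough, and they give an example of divergence for small $\gamma$. Since large parameters slow the method down, they also propose an adaptive rule that starts with a small value and never decreases it. Sun, Wang and Zhao [16] likewise name the large proximal terms as a drawback of this approach.

It is natural to ask how much of the slowdown could be removed by a better use of the subproblems (2), for instance by momentum, inner loops, other update orders or randomization. The analysis in [4] gives an error of order $k^{-1/2}$ in $x_{-N}$ for the average of $k$ iterates. In optimization and saddle-point problems, strong convexity in one block allows the order $k^{-1}$ in that block [5, 18].

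We answer this question for every regularization schedule. Let $\rho$ be the monotonicity modulus and $L\ge\rho$ the coupling constant of Assumption 3.1. Suppose that each player solves at most $k$ subproblems, the $j$th with $\gamma\ge\gamma_j>0$. Let $\varepsilon_k$ be the unique positive solution of

$$\varepsilon\sum_{j=1}^k\min\Big\{1,\sqrt{L\varepsilon/\gamma_j}\Big\}=\frac L\rho. \tag{3}$$

We prove that the optimal worst-case error in $x_{-N}$, relative to the initial distance from a variational KKT point, lies between $\frac1{250}\min\{1,\varepsilon_k\}$ and $750\min\{1,\varepsilon_k\}$. The worst case is taken over all dimensions. For $\gamma_j\equiv\gamma$,

$$\varepsilon_k=\max\Big\{\frac{L}{\rho k},\ \Big(\frac{L\gamma}{\rho^2}\Big)^{1/3}k^{-2/3}\Big\}. \tag{4}$$

So the exponent $1/2$ can be raised to $2/3$, and no further, as long as the regularization stays bounded away from zero. The same barrier applies to the linearized variants proposed in [4, Sec. 7], whatever their parameters.

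Upper complexity bounds for monotone GNEPs with a Lipschitz pseudo-gradient appear in [9, 16]. Lower bounds for linear equations, saddle-point problems and games are given in [8, 12, 13, 14, 19]. They count gradient or operator evaluations or, in [19], proximal steps with unrestricted parameters. We know of no earlier lower bound for games that depends on the sizes of the regularization parameters. Two-player zero-sum instances without joint constraints cannot produce the exponent $2/3$, see Proposition 6.3. The closest qualitative observation is that of Azizian et al. [2], who show how a non-real spectrum limits the acceleration of gradient methods.

Several of our tools are known. The lower bound uses least-squares approximation with prescribed poles [17], and it adapts the reduction from randomized to block Krylov methods of Chewi et al. [6]. The matching method combines the hybrid proximal extragradient step [15], the parameter scaling of [5], Güler's accelerated proximal point method [7] and recursive regularization [1, 11]. An accelerated inner solver with a relative stopping test also appears in [10].

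Section 2 collects two auxiliary estimates, and Section 3 defines the games and methods. The lower bound is proved in Section 4 and the matching upper bound in Section 5. Section 6 derives the optimal rates and compares them with other settings. Section 7 discusses the scope of the results.

## 2 Preliminaries

The estimate in Section 2.1 serves the upper bounds, and the one in Section 2.2 the lower bound. For convex analysis we refer to [3].

### 2.1 An Acceleration Inequality

Given $\gamma_j>0$, put $S_0:=0$ and define $a_j>0$ and $S_j$ by $\gamma_ja_j^2=S_j=S_{j-1}+a_j$. Starting from $y_0=v_0$ in a Hilbert space, consider the recursion

$$c_j:=\frac{S_{j-1}y_{j-1}+a_jv_{j-1}}{S_j},\qquad g_j:=\gamma_j(c_j-y_j),\qquad v_j:=v_{j-1}-a_jg_j, \tag{5}$$

where $y_j$ is chosen after $c_j$. Put $\Delta_j(y):=\langle g_j\mid y_j-y\rangle+\|g_j\|^2/(2\gamma_j)$. The following is a form of the argument in [7].

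**Lemma 2.1.** *Let a point $y^*$ and real numbers $F_j,H_j$ satisfy $F_j+H_j\le\Delta_j(y^*)$ for $j\ge1$ and $F_j-F_{j-1}\le\Delta_j(y_{j-1})$ for $j\ge2$. Then*

$$S_kF_k+\sum_{j=1}^ka_jH_j\le\frac12\|y_0-y^*\|^2,\qquad S_k\ge\frac14\Big(\sum_{j=1}^k\gamma_j^{-1/2}\Big)^2.$$

*Proof.* Put $F_0:=0$. The hypotheses and (5) give

$$\begin{aligned}S_jF_j-S_{j-1}F_{j-1}+a_jH_j&\le S_{j-1}\Delta_j(y_{j-1})+a_j\Delta_j(y^*)\\&=a_j\langle g_j\mid v_{j-1}-y^*\rangle-\tfrac12a_j^2\|g_j\|^2\\&=\tfrac12\|v_{j-1}-y^*\|^2-\tfrac12\|v_j-y^*\|^2.\end{aligned}$$

Moreover, $\sqrt{S_j}-\sqrt{S_{j-1}}\ge a_j/(2\sqrt{S_j})=1/(2\sqrt{\gamma_j})$. Sum both inequalities over $j$. □

### 2.2 Rational Functions with Prescribed Poles

Let $Z$ be a finite list of points in $[0,\infty]\setminus\{1\}$, with repetitions allowed. Let $\mathcal S(Z)$ be the vector space of real rational functions whose poles in $\mathbb C\cup\{\infty\}$, counted with multiplicity, are contained in $Z$. We write

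$$\|r\|_m^2:=\frac1m\sum_{z^m=1}|r(z)|^2,\qquad s(\zeta):=\frac{1-\zeta}{1+\zeta}.$$

**Lemma 2.2.** *Let $z_0\in(0,1)$, $r^*(z):=1/(z-z_0)$ and $\kappa\in\mathbb N$. There is an $m$ such that*

$$\|r^*-r\|_m\ge\frac9{11}\Big(1-2\sum_{\zeta\in Z,\ \zeta<1}\frac{s(z_0)}{s(\zeta)}\Big)\|r^*\|_m$$

*for every list $Z$ of at most $\kappa$ points in $[0,z_0]\cup[1/z_0,\infty]$ and every $r\in\mathcal S(Z)$.*

*Proof.* Let $\|\cdot\|_{\mathbb T}$ be the normalized $L^2$ norm on the unit circle $\mathbb T$, and put

$$B(z):=\prod_{\zeta\in Z,\ \zeta<1}\frac{z-\zeta}{1-\zeta z}.$$

Then $|B|=1$ on $\mathbb T$, and $B(r^*-r)-B(z_0)r^*$ is holomorphic near the closed unit disc. It is therefore orthogonal to $r^*$, whose Fourier series contains only negative powers of $z$. Hence

$$\|r^*-r\|_{\mathbb T}\ge B(z_0)\|r^*\|_{\mathbb T}.$$

Each factor of $B(z_0)$ equals $(s(\zeta)-s(z_0))/(s(\zeta)+s(z_0))$. It lies in $[0,1]$ and is at least $1-2s(z_0)/s(\zeta)$. Thus $B(z_0)\ge1-2\sum_{\zeta<1} s(z_0)/s(\zeta)$.

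It remains to compare the two norms. On $\mathbb T$ we can write

$$|r^*-r|=|p(z)|\Big/\prod_{i=0}^\kappa|1-\zeta_iz|$$

with $\zeta_i\in[0,z_0]$ and a real polynomial $p$ of degree at most $\kappa+1$. If the coefficient vector of $p$ is normalized, these functions form a compact subset of $C(\mathbb T)\setminus\{0\}$. The Riemann sums of their squares therefore converge uniformly. For large $m$, the norm $\|\cdot\|_m$ lies between $0.9\|\cdot\|_{\mathbb T}$ and $1.1\|\cdot\|_{\mathbb T}$ on all the functions $r^*-r$, including $r^*$. □

## 3 Games and Methods

We state the assumptions on (1) in Section 3.1 and specify the admissible methods in Section 3.2.

### 3.1 Assumptions

Let $\widehat P_\theta(x):=(\nabla_{x_\nu}\theta_\nu(x))_{\nu=1}^N$ be the pseudo-gradient, let $N_{\mathcal X}$ be the normal cone, and put

$$T(w):=\big(\partial\varphi(x)+\widehat P_\theta(x)+A^*\mu+N_{\mathcal X}(x)\big)\times\{b-Ax\}.$$

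The zeros of $T$ are the *variational KKT points*. The following conditions are those of [4, Assumption 3.8], with the constants collected in one number $L$.

**Assumption 3.1.** Let $0<\rho\le L$.

(U) Each $\mathcal X_\nu$ is nonempty, closed and convex, and each $A_\nu$ is bounded and linear. Each $\varphi_\nu:\mathcal H_\nu\to\mathbb R$ is convex and lower semicontinuous. Each $\theta_\nu$ is continuously differentiable and convex in $x_\nu$.

(S) For all $x,y\in\mathcal H$, $g\in\partial\varphi(x)$ and $g'\in\partial\varphi(y)$,
$$\langle g+\widehat P_\theta(x)-g'-\widehat P_\theta(y)\mid x-y\rangle\ge\rho\|x_{-N}-y_{-N}\|^2.$$

(L) For $\nu<N$, the gradient $\nabla_{x_\nu}\theta_\nu$ is $L_\nu$-Lipschitz in $(x_{\nu+1},\dots,x_N)$, and $\sum_{\nu<N}(L_\nu^2+\|A_\nu\|^2)\le L^2$.

Let $\mathcal G_N(\rho,L)$ be the class of games that satisfy Assumption 3.1 and have a variational KKT point $w^*$. Every game covered by [4, Thm. 4.6] belongs to such a class. Normal cones are monotone and the terms containing $A$ cancel, so (S) yields

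$$\langle v\mid w-w^*\rangle\ge\rho\|x_{-N}-x^*_{-N}\|^2\qquad\text{for all }v\in T(w). \tag{6}$$

In particular, $x^*_{-N}$ is unique.

### 3.2 ADMM-type Methods

**Definition 3.2.** A *method* is given $\rho$, $L$, a starting point $w^0$ and all data of (1) except the functions $\theta_\nu$. It may make two kinds of *calls to player $\nu$*:

- A *subproblem call* returns $\mathcal P_\nu(x,\mu,\beta,\gamma)$, for any $x\in\mathcal H$, $\mu\in\mathcal K$, $\beta\ge0$ and $\gamma>0$. For $\nu<N$ we also permit $\gamma=0$, since (2) is then strongly convex by (S).
- A *gradient call* returns $\nabla_{x_\nu}\theta_\nu(x)$, for any $x\in\mathcal H$.

After finitely many calls, the method outputs a vector $\bar x_{-N}$. The calls and the output may be arbitrary measurable functions of the previous answers and a random seed.

This definition includes Algorithms 4.1 and 5.1 of [4] and the four modifications in [4, Sec. 7]. Iterates need not lie in the span of earlier answers.

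**Definition 3.3.** A *schedule* is a sequence of positive numbers $\gamma_j$. A method *obeys* it if the $j$th subproblem call to each player has $\gamma\ge\gamma_j$. Consider the methods that obey the schedule, make at most $k$ subproblem calls per player, and make a number of gradient calls bounded independently of the game. We denote by $E_k$ the infimum of all $\varepsilon$ for which one such method achieves

$$\|\bar x_{-N}-x^*_{-N}\|\le\varepsilon\|w^0-w^*\|$$

with probability at least $1/2$, for every game in $\mathcal G_N(\rho,L)$, every $w^0$ and every variational KKT point $w^*$.

## 4 The Lower Bound

In Section 4.1 we construct games whose equilibrium is a rational function with a pole just inside the unit circle. Section 4.2 shows that each call to the last player supplies only one new pole in the disc, at a position determined by $\gamma$. The lower bounds follow in Section 4.3.

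### 4.1 Construction of the Games

Fix $M\ge2L$, $\lambda\ge1$ and $J\in\mathbb N$. The integer $J$ will bound the number of calls to player $N$. Put

$$d:=\frac{L^2}{M-\rho},\qquad q:=\frac{\lambda}{1+\lambda},\qquad z_1:=1+\frac2\lambda,\qquad C(z):=1+\lambda(1-z),$$

and define

$$V(z):=\frac{2L\,C(z)}{1+C(z)},\qquad D(z):=d\,C(z)C(1/z)=d\Big(1-\lambda(1+\lambda)\frac{(1-z)^2}{z}\Big).$$

The only pole of $V$ is a simple one at $z_1>1/q$. The function $D$ has simple poles at $0$ and $\infty$. On $\mathbb T$ we have $\operatorname{Re}C\ge1$, and therefore

$$D=d|C|^2\in[d,\,9d\lambda^2],\qquad |V|\le2L,\qquad |L+V|\le2L|C|. \tag{7}$$

For $\gamma>0$, the function $D+\gamma$ has two simple zeros, $\zeta(\gamma)\in(0,q)$ and $1/\zeta(\gamma)$. We put $\zeta(\infty):=0$.

**Lemma 4.1.** *The function $D-LV/M$ has a zero $z_0\in(q,1)$ such that*

$$\frac{s(z_0)}{s(\zeta(\gamma))}\le\frac{4\rho}{M}\Big(\frac1{3\lambda}+\frac1{\sqrt{1+\gamma/d}}\Big)\qquad\text{for all }\gamma\in(0,\infty].$$

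*Proof.* On $[q,1]$, the equation $D=LV/M$ is equivalent to

$$C(1/z)\,(1+C(z))=2(1-\rho/M).$$

The left side is $0$ at $q$ and $2$ at $1$, so there is a root $z_0\in(q,1)$. With $t:=\lambda(1-z_0)$ we get

$$2-2\rho/M=(1-t/z_0)(2+t)\le(1-t)(2+t)\le2-t.$$

Hence $1-z_0\le2\rho/(M\lambda)$. Since $z_0>q\ge1/2$, it follows that $s(z_0)\le4\rho/(3M\lambda)$. For $\zeta=\zeta(\gamma)$, the formula for $D$ gives

$$\frac1{s(\zeta)^2}=1+\frac{4\zeta}{(1-\zeta)^2}=1+\frac{4\lambda(1+\lambda)}{1+\gamma/d}\le\Big(1+\frac{3\lambda}{\sqrt{1+\gamma/d}}\Big)^2.$$

The two estimates together prove the claim. □

Put $r^*(z):=1/(z-z_0)$ and $f:=(D-LV/M)\,r^*$. The pole at $z_0$ cancels and $f$ is finite at $\infty$. So $f\in\mathcal S(Z_0)$ for the list $Z_0:=(0,z_1)$.

Choose $m$ by Lemma 2.2 with $\kappa:=3J+2$. Let $\mathcal E_0$ be the real Euclidean space of complex functions on the $m$th roots of unity that satisfy $r(\bar z)=\overline{r(z)}$, with norm $\|\cdot\|_m$. It is an algebra under pointwise multiplication. Real rational functions without poles on $\mathbb T$ define elements of $\mathcal E_0$ by restriction.

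For an integer $n>3J+1$ to be fixed below, let $\mathcal E:=\mathcal E_0^n$ and $\iota r:=(r,0,\dots,0)$. Elements of $\mathcal E_0$ act on $\mathcal E$ by multiplication in every component.

For an orthogonal map $O$ of $\mathcal E$, define the game $\Gamma_O$ as follows. There are no constraints, so $\mathcal X_\nu=\mathcal H_\nu$, $A=0$ and $b=0$. We take $\mathcal H_1=\mathcal H_N=\mathcal E$ and, with $u:=O^{-1}x_1$ and $y:=O^{-1}x_N$,

$$\begin{aligned}\varphi_1(x_1)&:=\tfrac M2\|x_1\|^2,&\qquad\theta_1(x)&:=L\langle x_1\mid x_N\rangle,\\ \varphi_N(x_N)&:=0,&\theta_N(x)&:=\tfrac12\langle Dy\mid y\rangle+\langle Vu-\iota f\mid y\rangle.\end{aligned}$$

Any remaining players have $\mathcal H_\nu=\mathbb R$, $\theta_\nu=0$ and $\varphi_\nu(x_\nu)=\frac\rho2x_\nu^2$.

**Lemma 4.2.** *The game $\Gamma_O$ belongs to $\mathcal G_N(\rho,L)$. Its unique equilibrium has $x_N^*=O\iota r^*$, $x_1^*=-(L/M)x_N^*$, and all other components zero.*

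*Proof.* Condition (U) follows from $D\ge d$ on $\mathbb T$. Condition (L) holds with $L_1=L$ and $L_\nu=0$ for $1<\nu<N$. As the game is quadratic, (S) reduces to the nonnegativity of

$$(M-\rho)\|u\|^2+\langle(L+V)u\mid y\rangle+\langle Dy\mid y\rangle.$$

By (7), this expression is at least

$$(M-\rho)\|u\|^2-2L\|u\|\,\|Cy\|+\frac{L^2}{M-\rho}\|Cy\|^2\ge0.$$

The equilibrium equations are $Mu+Ly=0$ and $Vu+Dy=\iota f$. The stated point solves them by the definition of $f$. Uniqueness follows from (6) and the first equation. □

### 4.2 The Information Available to a Method

Answers from the players $\nu<N$ do not depend on $O$. A call to player $N$ with $(x_1,x_N)=(Ou,Oy)$ returns $Oa$, where

$$a=(D+\gamma)^{-1}(\gamma y-Vu+\iota f)\qquad\text{or}\qquad a=Dy+Vu-\iota f \tag{8}$$

for a subproblem call or a gradient call, respectively.

We associate a list $Z$ with each run. It starts as $Z_0$, and every call to player $N$ appends the three points $\zeta(\gamma)$, $1/\zeta(\gamma)$ and $z_1$. A gradient call is treated as $\gamma=\infty$. The next lemma adapts the simulation idea of [6].

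**Lemma 4.3.** *Let $O$ be Haar distributed, and let a method make at most $J$ calls to player $N$. One can realize $O$, the run on $\Gamma_O$, and independent standard Gaussian vectors $G_1,\dots,G_{2J+1}\in\mathcal E$ on one probability space so that, almost surely,*

$$O^{-1}\bar x_1\in\iota\mathcal S(Z)+\mathcal Y,\qquad\text{where }\mathcal Y:=\sum_{i=1}^{2J+1}\mathcal E_0G_i.$$

*Proof.* Draw the method's seed first, and then sample $O$ gradually. At each moment, $O$ has been determined on a subspace $\mathcal V$, initially $\{0\}$. Given the past, it is uniformly distributed among the orthogonal maps with this restriction. By the invariance of Haar measure, the following two operations preserve this property.

(i) *Determine $O^{-1}x$ for a vector $x$ that depends only on the past.* Write $x=Ov+x'$ with $v\in\mathcal V$ and $x'\perp O\mathcal V$. The vector $O^{-1}x'$ is conditionally uniform on the sphere of radius $\|x'\|$ in $\mathcal V^\perp$. Realize it as $\|x'\|\,\Pi G_i/\|\Pi G_i\|$, where $\Pi$ projects onto $\mathcal V^\perp$ and $G_i$ is the next unused Gaussian vector. Then $O^{-1}x\in\mathcal V+\mathbb RG_i$. Adjoin $O^{-1}x$ to $\mathcal V$.

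(ii) *Determine $Oa$ for a vector $a$ that depends only on the past.* Sample it from its conditional distribution, using separate independent randomness. Adjoin $a$ to $\mathcal V$.

To answer a call to player $N$, apply (i) to $x_1$ and $x_N$, and then apply (ii) to the vector (8). At the end, apply (i) to $\bar x_1$ and sample the rest of $O$. All steps are well defined because $\dim\mathcal V\le3J+1<\dim\mathcal E$.

We claim that $\mathcal V\subset\iota\mathcal S(Z)+\mathcal Y$ throughout, with $Z$ the current list. Operation (i) preserves this since $G_i\in\mathcal Y$. For (ii), note that $\mathcal Y$ is invariant under multiplication by elements of $\mathcal E_0$ and that $f\in\mathcal S(Z_0)$. The multiplications in (8) create only the poles just appended to $Z$. This proves the claim and the lemma. □

For large $n$, the random space $\mathcal Y$ is of little help in approximating the equilibrium.

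**Lemma 4.4.** *For all sufficiently large $n$, depending only on $m$ and $J$, with probability at least $9/10$ we have*

$$\|\iota r-v\|^2\ge\tfrac12\|r\|_m^2\qquad\text{for all }r\in\mathcal E_0,\ v\in\mathcal Y.$$

*Proof.* Write $v=\sum_ic_iG_i$ with $c\in\mathcal E_0^{2J+1}$, and let $R_l(c):=\|v^{(l)}\|_m^2$ be the squared norm of its $l$th component. The $R_l$ are independent, identically distributed random quadratic forms on a fixed finite-dimensional space. Their mean at $c$ is the sum of the squared Hilbert–Schmidt norms of the multiplications by the $c_i$, so it is positive definite.

By the law of large numbers, the probability that $R_1\le\sum_{l=2}^nR_l$ as quadratic forms tends to one. On this event,

$$\|\iota r-v\|^2\ge\|r-v^{(1)}\|_m^2+\|v^{(1)}\|_m^2\ge\tfrac12\|r\|_m^2.\qquad\square$$

We fix such an $n$ and combine the preceding results.

**Proposition 4.5.** *Let $O$ be Haar distributed, and let a method make at most $J$ calls to player $N$ on $\Gamma_O$. Let $\hat\gamma_1,\hat\gamma_2,\dots$ be the parameters of its subproblem calls to that player. With probability at least $9/10$,*

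$$\|\bar x_1-x_1^*\|\ge\frac L{2M}(1-\Theta)\|x^*\|,\qquad\text{where }\Theta:=\frac{8\rho}M\Big(\frac{J+1}{3\lambda}+\sum_j\frac1{\sqrt{1+\hat\gamma_j/d}}\Big). \tag{9}$$

*Proof.* The final list $Z$ has at most $3J+2$ points, all in $[0,q]\cup[1/q,\infty]$. Its points in the disc are the initial $0$ and one point $\zeta(\gamma)$ per call. Lemma 4.1 therefore gives $2\sum_{\zeta<1}s(z_0)/s(\zeta)\le\Theta$.

Inequality (9) is trivial when $\Theta\ge1$. Otherwise, on the event of Lemma 4.4, Lemmas 4.3 and 2.2 yield

$$\|\bar x_1-x_1^*\|\ge\frac1{\sqrt2}\,\frac LM\inf_{r\in\mathcal S(Z)}\|r^*-r\|_m\ge\frac9{11\sqrt2}\,\frac LM(1-\Theta)\|r^*\|_m.$$

Since $M\ge2L$, we have $\|r^*\|_m=\|x_N^*\|\ge\frac2{\sqrt5}\|x^*\|$. Finally, $18/(11\sqrt{10})>1/2$. □

### 4.3 Necessity of Small Regularization Parameters

We can now state the main lower bound.

**Theorem 4.6.** *Let $N\ge2$, $0<\rho\le L$, $0<\varepsilon\le1/10$ and $J\in\mathbb N$. There is a distribution on finite-dimensional unconstrained quadratic games in $\mathcal G_N(\rho,L)$ with the following property. For every method making at most $J$ calls to player $N$, with probability at least $9/10$,*

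$$\|\bar x_{-N}-x^*_{-N}\|>\varepsilon\|x^*\|\qquad\text{or}\qquad\sum_j\min\Big\{1,\sqrt{L\varepsilon/\hat\gamma_j}\Big\}>\frac L{250\,\rho\,\varepsilon}.$$

*Here the $\hat\gamma_j$ are the regularization parameters actually used for player $N$.*

Three features deserve mention. The parameters $\hat\gamma_j$ may be chosen adaptively. Calls to the first $N-1$ players are not charged. The number $J$ affects the games but not the estimate, so no prescribed number of additional gradient calls removes the obstruction.

*Proof of Theorem 4.6.* Take $M:=L/(5\varepsilon)\ge2L$ and $\lambda:=20(J+1)$. Then $d\le2L^2/M=10L\varepsilon$, and so

$$(1+\hat\gamma_j/d)^{-1/2}\le\sqrt{10}\,\min\Big\{1,\sqrt{L\varepsilon/\hat\gamma_j}\Big\}.$$

If the second alternative fails, then

$$\Theta\le\frac{40\rho\varepsilon}L\Big(\frac1{60}+\frac{\sqrt{10}\,L}{250\rho\varepsilon}\Big)\le\frac1{15}+\frac{4\sqrt{10}}{25}<\frac35.$$

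Since $L/(2M)=5\varepsilon/2$, inequality (9) gives the first alternative. □

The linearized variants in [4, Sec. 7] access the $\theta_\nu$ only through gradient calls. For them the barrier persists when $\widehat P_\theta$ has a fixed Lipschitz constant.

**Corollary 4.7.** *Let $0<\varepsilon\le1/10$, $\ell\ge90L\varepsilon$ and $J+1\le\sqrt{L\ell}/(250\rho\varepsilon^{3/2})$. There is a distribution on games in $\mathcal G_N(\rho,L)$ with $(\ell+2L)$-Lipschitz $\widehat P_\theta$ such that the following holds. Every method that makes at most $J$ gradient calls and no subproblem calls to player $N$ has $\|\bar x_{-N}-x^*_{-N}\|>\varepsilon\|x^*\|$ with probability at least $9/10$.*

*Proof.* Take $M:=L/(5\varepsilon)$ and $\lambda:=\sqrt{\ell/(90L\varepsilon)}\ge1$. By (7), we have $D\le\ell$ and $|V|\le2L$ on $\mathbb T$, which gives the Lipschitz constant. The sum in (9) is empty, and $\Theta\le4\sqrt{10}/25<3/5$. □

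## 5 ADMM Method with Prescribed Regularization

We now show that Theorem 4.6 is sharp for every schedule, on the whole class $\mathcal G_N(\rho,L)$. The method is stated in Section 5.1 and analyzed in Section 5.2.

### 5.1 Statement of Algorithm

The method needs subproblems whose regularization may be smaller than the schedule allows. We solve them approximately by the recursive regularization of [1, 11], adapted to variable proximal parameters.

**Lemma 5.1.** *Let $h$ be a proper, convex and lower semicontinuous function on a Hilbert space, let $z$ be a point, and let $\sigma>0$. Suppose that the $j$th evaluation returns $\arg\min\{h+\frac\gamma2\|\cdot-c\|^2\}$ for any chosen $c$ and $\gamma\ge\gamma_j>0$. There is a procedure whose evaluations satisfy*

$$\sum_j\min\Big\{1,\sqrt{\sigma/\gamma_j}\Big\}\le83, \tag{10}$$

*and which either makes infinitely many evaluations or returns $\tilde x$ and $\xi\in\partial h(\tilde x)$ with*

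$$\|\xi+\sigma(\tilde x-z)\|\le\frac\sigma4\|\tilde x-z\|. \tag{11}$$

*Proof.* Put $z_0:=z$ and $m_i:=4^i\sigma$. Stage $i=0,1,\dots$ works with

$$h_i:=h+\frac\sigma2\|\cdot-z\|^2+\sum_{l<i}\frac{3m_l}2\|\cdot-z_{l+1}\|^2.$$

Up to a constant, $h_i=h+\frac{m_i}2\|\cdot-c\|^2$ for a known point $c$. Let $p_i$ be its minimizer.

Before each evaluation, test whether the current bound satisfies $\gamma_j\le m_i$. If so, use the evaluation to compute $\tilde x:=p_i$, and stop. Otherwise, perform the next step of the recursion (5), started at $z_i$ in this stage, with

$$y_j:=\arg\min\Big\{h_i+\frac{\gamma_j}2\|\cdot-c_j\|^2\Big\}.$$

This is one evaluation with $\gamma=m_i+\gamma_j$. End the stage as soon as the sum of $\sqrt{m_i/\gamma_j}$ over its steps reaches $40$, and let $z_{i+1}$ be its last iterate.

Each term of that sum is less than one, so the sum never exceeds $41$. Thus the steps of stage $i$ contribute at most $41\cdot2^{-i}$ to (10). The final evaluation contributes at most one. This proves (10).

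Since $g_j\in\partial h_i(y_j)$, Lemma 2.1 applies with $y^*=p_i$, $F_j=h_i(y_j)-h_i(p_i)$ and $H_j=0$. For a completed stage, it gives

$$\frac{m_i}2\|z_{i+1}-p_i\|^2\le h_i(z_{i+1})-h_i(p_i)\le\frac{2m_i}{40^2}\|z_i-p_i\|^2,$$

that is, $\|z_{i+1}-p_i\|\le\|z_i-p_i\|/20$. Moreover, $p_{i+1}$ is the image of $z_{i+1}$ under a proximal map of $h_i$, and this map fixes $p_i$. Firm nonexpansiveness gives

$$\|p_{i+1}-p_i\|^2+\|p_{i+1}-z_{i+1}\|^2\le\|z_{i+1}-p_i\|^2.$$

By induction, both distances on the left are at most $20^{-(i+1)}R$, where $R:=\|z-p_0\|$.

Suppose that the procedure stops in stage $i$. Summing geometric series, we obtain $\|p_i-z\|\ge18R/19$ and $\|p_i-z_{l+1}\|\le20^{-l}R/19$ for $l<i$. The optimality of $p_i$ shows that

$$\xi:=-\sigma(p_i-z)-\sum_{l<i}3m_l(p_i-z_{l+1})\in\partial h(p_i).$$

Therefore

$$\|\xi+\sigma(p_i-z)\|\le\frac{3\sigma R}{19}\sum_{l\ge0}5^{-l}=\frac{15}{76}\sigma R\le\frac\sigma4\|p_i-z\|.\qquad\square$$

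The outer method consists of a Gauss–Seidel sweep and a correction. Below, $\delta_{\mathcal X_\nu}$ is the indicator function of $\mathcal X_\nu$.

**Algorithm 5.2.** (*ADMM Method with Prescribed Regularization*)

(S.0) Take $w^0\in\mathcal H\times\mathcal K$ and a schedule. Set $t:=0$.

(S.1) Put $\alpha_t:=1+\rho t/(9L)$, $\sigma_t:=4L\alpha_t$ and $\tau_t:=4L/\alpha_t$. Let $Q_t$ multiply $x_{-N}$ by $\sigma_t$ and $(x_N,\mu)$ by $\tau_t$.

(S.2) For $\nu=1,\dots,N$, write $x^\nu(y):=(\tilde x_1,\dots,\tilde x_{\nu-1},y,x^t_{\nu+1},\dots,x^t_N)$. Apply Lemma 5.1, with the unused part of player $\nu$'s schedule, to $z:=x_\nu^t$ and
$$h(y):=\varphi_\nu(y)+\delta_{\mathcal X_\nu}(y)+\theta_\nu(x^\nu(y))+\langle\mu^t\mid A_\nu y\rangle+\frac\beta2\|Ax^\nu(y)-b\|^2.$$
Use $(\sigma,\beta):=(\sigma_t,0)$ for $\nu<N$ and $(\sigma,\beta):=(\tau_t,1/\tau_t)$ for $\nu=N$. Call the result $(\tilde x_\nu,\xi_\nu)$.

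(S.3) Put $\tilde\mu:=\mu^t+(A\tilde x-b)/\tau_t$ and, for $\nu<N$,
$$e_\nu:=\nabla_{x_\nu}\theta_\nu(\tilde x)-\nabla_{x_\nu}\theta_\nu(x^\nu(\tilde x_\nu))+A_\nu^*(\tilde\mu-\mu^t).$$
With $v:=(\xi_1+e_1,\dots,\xi_{N-1}+e_{N-1},\ \xi_N,\ b-A\tilde x)$, define $w^{t+1}:=w^t-Q_t^{-1}v$.

(S.4) Increase $t$ by one and return to (S.1).

Each evaluation in (S.2) is a subproblem call (2), so the algorithm obeys the schedule. It is deterministic and needs neither the target accuracy nor the initial distance.

### 5.2 Convergence

**Theorem 5.3.** *Let $w^*$ be a variational KKT point of a game in $\mathcal G_N(\rho,L)$. Every iterate of Algorithm 5.2 satisfies*

$$\|x^t_{-N}-x^*_{-N}\|\le\|w^0-w^*\|/\alpha_t. \tag{12}$$

*If $\varepsilon\in(0,1)$ and*

$$\sum_{j=1}^k\min\Big\{1,\sqrt{L\varepsilon/\gamma_j}\Big\}\ge\frac{750L}{\rho\varepsilon}, \tag{13}$$

*then an iterate with $\alpha_t\ge1/\varepsilon$ is reached with at most $k$ subproblem calls per player.*

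*Proof.* Fix a completed iteration. Write $Q:=Q_t$, $\|\cdot\|_Q^2:=\langle Q\,\cdot\mid\cdot\rangle$, $\tilde w:=(\tilde x,\tilde\mu)$ and $p:=\tilde w-w^t$. The subdifferential sum rule applies by (U) and shows that $v\in T(\tilde w)$.

The last component of $v+Qp$ is zero. The others consist of the residuals in (11) and the vectors $e_\nu$. The residuals have joint $Q^{-1}$-norm at most $\frac14\|p\|_Q$. By (L) and $\sigma_t\ge\tau_t$,

$$\frac1{\sigma_t}\sum_{\nu<N}\|e_\nu\|^2\le\frac{L^2}{\sigma_t}\|p\|^2\le\frac{L^2}{\sigma_t\tau_t}\|p\|_Q^2=\frac1{16}\|p\|_Q^2.$$

Hence $\|w^{t+1}-\tilde w\|_Q=\|v+Qp\|_{Q^{-1}}\le\frac12\|p\|_Q$. Using (6) and $3\sigma_t\ge2\rho$, we obtain

$$\begin{aligned}\|w^t-w^*\|_Q^2-\|w^{t+1}-w^*\|_Q^2&=2\langle v\mid\tilde w-w^*\rangle+\|p\|_Q^2-\|w^{t+1}-\tilde w\|_Q^2\\&\ge2\rho\|\tilde x_{-N}-x^*_{-N}\|^2+3\sigma_t\|x^{t+1}_{-N}-\tilde x_{-N}\|^2\\&\ge\rho\|x^{t+1}_{-N}-x^*_{-N}\|^2.\end{aligned}$$

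Divide by $\tau_t$. We have $\sigma_t/\tau_t=\alpha_t^2$ and, since $\rho\le L$,

$$\frac{\sigma_t+\rho}{\tau_t}=\alpha_t^2+\frac{\rho\alpha_t}{4L}\ge\alpha_{t+1}^2.$$

Consequently,

$$\alpha_t^2\|x^t_{-N}-x^*_{-N}\|^2+\|x_N^t-x_N^*\|^2+\|\mu^t-\mu^*\|^2$$

is nonincreasing in $t$. As $\alpha_0=1$, this proves (12).

Let $t^*$ be the first index with $\alpha_{t^*}\ge1/\varepsilon$. Then $t^*\le9L/(\rho\varepsilon)$, and $\sigma_t\ge\tau_t>L\varepsilon$ for $t<t^*$. By (10), the subproblem calls made to any one player in these iterations satisfy

$$\sum_j\min\Big\{1,\sqrt{L\varepsilon/\gamma_j}\Big\}\le83\,t^*\le\frac{747L}{\rho\varepsilon}.$$

By (13), there are fewer than $k$ such calls. In particular, all inner procedures in these iterations stop, and $w^{t^*}$ is reached. □

## 6 Optimal Rates and Comparisons

Section 6.1 combines the two bounds. We compare the result with the methods of [4] in Section 6.2, and with zero-sum and common-interest games in Section 6.3.

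### 6.1 The Optimal Rate for a Given Schedule

**Theorem 6.1.** *Let $N\ge2$ and $0<\rho\le L$. For every schedule and every $k\ge1$, the solution $\varepsilon_k$ of (3) satisfies*

$$\frac1{250}\min\{1,\varepsilon_k\}\le E_k\le\min\{1,750\,\varepsilon_k\}.$$

*Proof.* Write $W(\varepsilon)$ for the sum in (3). It is positive, continuous and nondecreasing, so $\varepsilon_k$ is well defined.

For $\varepsilon:=\min\{1,\varepsilon_k\}/250$ we have $\varepsilon W(\varepsilon)\le L/(250\rho)$. A method as in Definition 3.3 has $\hat\gamma_j\ge\gamma_j$, so the second alternative in Theorem 4.6 cannot occur. Take $w^0=0$ and $w^*=(x^*,0)$. On at least one of the games in that theorem, the method has relative error greater than $\varepsilon$ with probability at least $9/10$.

For the upper bound, run Algorithm 5.2 until some player would need a $(k+1)$st subproblem, and output the last iterate. By (12), its relative error is at most one. If $\varepsilon:=750\varepsilon_k<1$, then (13) holds, and the relative error is at most $\varepsilon$. □

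A constant schedule gives (4). More generally, for fixed $\rho$ and $L$ and for $\gamma_j\asymp j^p$, solving (3) yields

| Growth of the schedule | $p\le-1$ | $-1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|---|
| Order of $E_k$ | $k^{-1}$ | $k^{-(2-p)/3}$ | $(\log k)^{-2/3}$ | $1$ |

For an arbitrary schedule, $E_k\to0$ if and only if $\sum_j\gamma_j^{-1/2}=\infty$.

### 6.2 The Unaccelerated Methods

Summing [4, (20)] shows that the average of the first $k$ iterates of Algorithm 4.1 in [4] has error $O(k^{-1/2})$ in $x_{-N}$. Neither algorithm of [4] has a better worst-case order.

**Example 6.2.** Suppose that the second player's parameters are at least $\gamma>0$. Let $k$ be so large that $\eta:=\sqrt{\rho\gamma/(2k)}\le\rho$. Consider the unconstrained scalar two-player game

$$\varphi_1=\tfrac\rho2x_1^2,\qquad\varphi_2=0,\qquad\theta_2=-\theta_1=\eta x_1x_2,$$

whose equilibrium is $0$. Put $u^j:=\rho x_1^j/\eta$ and start at $u^0=x_2^0=1$, so that $\|x^0\|\le\sqrt2$.

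In each sweep, $u^{j+1}$ is a convex combination of $u^j$ and $x_2^j$, and $x_2^{j+1}=x_2^j-\omega_ju^{j+1}$ with $0<\omega_j\le1/(2k)$. By induction, $u^j$ and $x_2^j$ lie in $[1-j/(2k),1]$ for $j\le k$. So the first $k$ iterates, and all their averages, satisfy $x_1\ge\sqrt{\gamma/(8\rho k)}$.

### 6.3 Zero-Sum and Common-Interest Games

The next result is an application of standard acceleration. It shows that the exponent $2/3$ is a general-sum phenomenon.

**Proposition 6.3.** *Consider a game in $\mathcal G_2(\rho,L)$ with $A=0$, $b=0$ and $\theta_1=\pm\theta_2$. Let $\gamma\ge L^2/\rho$. Then $k$ subproblems of player $2$ with parameter $\gamma$ and $k$ unregularized subproblems of player $1$ produce a point $\bar x_1$ with*

$$\|\bar x_1-x_1^*\|\le\frac2k\sqrt{\frac\gamma\rho}\;\|x_2^0-x_2^*\|.$$

*Proof.* Run (5) with $\gamma_j=\gamma$ and $y_0=x_2^0$. Let $u_j$ be the best response of player $1$ to $c_j$, and put $y_j:=\mathcal P_2((u_j,c_j),0,0,\gamma)$.

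Include the indicator functions in the players' costs. At $(u_j,y_j)$, the vector $g_j$ is then a subgradient for player $2$, and

$$e_j:=\nabla_{x_1}\theta_1(u_j,y_j)-\nabla_{x_1}\theta_1(u_j,c_j)$$

is a subgradient for player $1$. By (L), $\|e_j\|\le L\|g_j\|/\gamma$. Hence, for all $u$,

$$\langle e_j\mid u-u_j\rangle+\frac\rho2\|u-u_j\|^2\ge-\frac{\|e_j\|^2}{2\rho}\ge-\frac{\|g_j\|^2}{2\gamma}. \tag{14}$$

*Case $\theta_1=\theta_2$.* Put $\Phi:=\theta_2+\varphi$. By (S), $\Phi-\frac\rho2\|x_1\|^2$ is convex, and $x^*$ minimizes $\Phi$ on $\mathcal X$. Thus (14) gives

$$\Phi(u_j,y_j)\le\Phi(u,y)+\Delta_j(y)\qquad\text{for all }(u,y)\in\mathcal X.$$

Lemma 2.1 applies with $y^*=x_2^*$, $F_j:=\Phi(u_j,y_j)-\Phi(x^*)$ and $H_j:=0$. Take $\bar x_1:=u_k$ and note that $F_k\ge\frac\rho2\|u_k-x_1^*\|^2$.

*Case $\theta_1=-\theta_2$.* Put $\Phi:=\theta_2+\varphi_2-\varphi_1$ and $\Psi(y):=\max_{u\in\mathcal X_1}\Phi(u,y)$. The function $\Phi$ is $\rho$-strongly concave in $u$ and has the saddle point $x^*$. By (14), for all $y\in\mathcal X_2$,

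$$\Psi(y_j)\le\Phi(u_j,y_j)+\frac{\|g_j\|^2}{2\gamma}\le\Phi(u_j,y)+\Delta_j(y).$$

Lemma 2.1 applies with $y^*=x_2^*$, $F_j:=\Psi(y_j)-\Phi(x^*)\ge0$ and $H_j:=\frac\rho2\|u_j-x_1^*\|^2$. Take $\bar x_1:=\sum_ja_ju_j/S_k$.

In both cases, $\rho S_k\|\bar x_1-x_1^*\|^2\le\|x_2^0-x_2^*\|^2$ and $S_k\ge k^2/(4\gamma)$. □

For two players without joint constraints, $\gamma=L^2/\rho$ is the threshold in [4, (17)]. At this value, Proposition 6.3 gives relative error at most $2(L/\rho)k^{-1}$. For general-sum games with the same calls available, Theorem 4.6 forces a worst-case relative error of at least $\frac1{250}\min\{1,(L/\rho)k^{-2/3}\}$.

## 7 Final Remarks

Under the assumptions of [4], equation (3) determines how much accuracy a regularization schedule permits. We close with the limits of this statement.

As is usual for dimension-free lower bounds, the games depend on the target accuracy and the number of calls. We have not tried to keep their dimension small. The first player's cost has curvature $L/(5\varepsilon)$, which the partial Lipschitz condition allows. We do not claim the exponent $2/3$ for the smaller class in which the whole operator $\partial\varphi+\widehat P_\theta$ has a fixed Lipschitz constant. Definition 3.2 also excludes operator-valued proximal terms in (2) and derivatives of a player's cost with respect to a rival's strategy.

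Algorithm 5.2 requires $\rho$ and $L$, and its penalty parameter for the last player grows linearly with the outer iteration count. Theorem 5.3 concerns only $x_{-N}$, the part for which [4] proves strong convergence. We leave open whether the same rates can be attained with a bounded penalty parameter when joint constraints are present.
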